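# WHICH DIRECTIONAL MODELS CAN BE ESTIMATED ROBUSTLY?

Claude

*Autonomous unpublished manuscript*

> We determine which full, finite-dimensional, invariant exponential families on a compact symmetric space admit an SB-robust estimator, that is, one whose Kullback–Leibler breakdown slope is bounded away from 0 over the whole parameter space. One exists if and only if every density is a unimodal function of the sufficient statistic. The slope can then be made at least $c/\sqrt m$, where $m$ is the dimension of the range of the statistic and $c$ is an absolute constant. On the sphere in $R^p$, $p\ge3$, only the von Mises and Bingham families qualify. For these two, and for the curved family of Kent, we obtain a lower bound on the slope that is free of the dimension. In the von Mises and Bingham families the Kullback–Leibler bias can be kept uniformly bounded under any fraction of contamination below $1/2$. In every other full invariant exponential family on such a sphere, every estimator has unbounded bias under every positive fraction.

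*AMS 2020 subject classifications.* Primary 62F35; secondary 62H11, 53C35.

*Key words and phrases.* Bingham distribution, breakdown slope, Kent distribution, matrix Fisher distribution, SB-robustness, symmetric space.

**1. Introduction.** An estimate of a direction cannot be carried off to infinity, so its robustness has to be judged against the concentration of the data. Ko and Guttorp (1988) made this point and introduced standardized-bias (SB) robustness. He and Simpson (1992) recast the notion in terms of the fitted distribution. They measured bias by the Kullback–Leibler (KL) discrepancy, required the breakdown slope to stay away from 0 at all concentrations, and verified this for the spherical median and other estimates of the von Mises direction. Later work treated the von Mises concentration [Ko (1992)], optimal $M$-estimators on spheres [Ko and Chang (1993)] and spherical regression [Chang and Ko (1995)]. See Demni, Hubert, Porzio and Rousseeuw (2026) for recent work on circular dispersion. In this literature the model is given, and one looks for a good estimator of its location or scale.

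The definition of He and Simpson makes sense for any model, and sometimes no estimator satisfies it. The Poisson and binomial families are examples [He and Simpson (1993)]. We ask which directional models admit an SB-robust estimator when all their parameters, including those of shape, are estimated. The natural candidates are the invariant exponential families [Beran (1979)], on spheres and on the other compact symmetric spaces used in directional statistics: tori, projective spaces, rotation groups and Grassmannians. To our knowledge the question has not been considered before.

Section 2 relates the problem to a comparison of the $L_1$ and $L_2$ norms of the scores. The estimator used there is a minimum distance estimator of a familiar kind [Yatracos (1985), Donoho and Liu (1988), He and Simpson (1993)]. The difficulty is to make the comparison uniform in the parameter.

Section 3 gives the classification. SB-robust estimation is possible exactly when all the densities are unimodal, and this can be checked by counting dimensions. The matrix Fisher and matrix Bingham families pass the test. The geometric part of the theorem, which identifies the unimodal families, is essentially due to Kelly (1972) and rests on an argument of Kuiper (1970). The equivalence with robustness, and the moment inequality behind it, are new.

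Section 4 turns to large amounts of contamination. Section 5 specializes to spheres, where only two families survive and the bounds do not depend on the dimension. The proofs are collected in Section 6.

**2. Generalities: Breakdown slope and moments of the scores.** Let $M$ be a compact space carrying a probability measure of full support. Let $\mathcal V$ be a space of continuous functions on $M$ that contains the constants and has dimension $N+1\ge2$. The full exponential family $\mathcal E$ consists of all distributions with a density $e^h$, $h\in\mathcal V$. Its natural parameter ranges over $R^N$.

Let $\mathcal F$ be a closed subfamily of $\mathcal E$. An estimator is a map $T$ from the distributions on $M$ to $\mathcal F$. Following He and Simpson (1992), put
$$d_{\rm KL}(F,F')=\Big\{2\int\log(dF/dF')\,dF\Big\}^{1/2}$$
and define the bias, the breakdown function and the lower breakdown slope of $T$ at $F\in\mathcal F$ by
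$$b(\varepsilon;F)=\sup_G d_{\rm KL}\big(F,T((1-\varepsilon)F+\varepsilon G)\big),$$
$$\varepsilon^*(\delta;F)=\inf\{\varepsilon:b(\varepsilon;F)\ge\delta\},\qquad \beta^-(F)=\liminf_{\delta\downarrow0}\varepsilon^*(\delta;F)/\delta .$$
The estimator is *SB-robust* if $\inf_{F\in\mathcal F}\beta^-(F)>0$. This forces Fisher consistency, $T(F)=F$. The following bound comes from contaminating one member of the family into another, as in He and Simpson (1993).

**LEMMA 2.1.** *Let $T$ be Fisher consistent for $\mathcal E$. If $g\in\mathcal V$ is nonnegative and not constant, then $\beta^-(F)\le E_Fg/(\operatorname{var}_Fg)^{1/2}$.*

For a bound in the other direction, write $\|h\|_s$ for the norm in $L_s(F)$ and set
$$K(\mathcal F)=\sup\{\|h\|_2/\|h\|_1:\ 0\ne h\in\mathcal V,\ F\in\mathcal F\}.\tag{2.1}$$
Let $\|P-F\|=\sup_{h\in\mathcal V}|P(h>0)-F(h>0)|$. Define $T_0(P)$ to be a minimizer of $\|P-F\|$ over $\mathcal F$, with an arbitrary value if there is none.

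**THEOREM 2.1.** *Suppose that $K=K(\mathcal F)<\infty$. If $F\in\mathcal F$ and $\|P-F\|<1/(8K^2)$, then*
$$d_{\rm KL}(F,T_0(P))\le8K\|P-F\|.\tag{2.2}$$
*In particular, $T_0$ has $\beta^-(F)\ge1/(8K)$ for all $F\in\mathcal F$.*

The estimator needs no preliminary scale estimate and no knowledge of $\varepsilon$. It also applies directly to samples. Suppose that $P_n$ is the empirical distribution of $n$ observations from $F$, of which at most $\varepsilon n$ have been replaced arbitrarily. The sets $\{h>0\}$ have Vapnik–Chervonenkis dimension at most $N+1$. Hence, with probability at least $1-\alpha$,
$$\|P_n-F\|\le\varepsilon+C\{(N+\log(1/\alpha))/n\}^{1/2}.\tag{2.3}$$
Here and below, $c$ and $C$ denote positive absolute constants whose values may change. We do not address the computation of $T_0$.

**3. SB-robust models on symmetric spaces.** Now let $M$ be a compact connected Riemannian symmetric space with its uniform distribution, and let $s_z$ be the geodesic symmetry about $z$. On the sphere, $s_z(x)=2(x'z)z-x$. Let $\Gamma$ be the closed group generated by the symmetries. We call $\mathcal E$ *invariant* if $\mathcal V$ is invariant under $\Gamma$. A function $h$ is *odd* about $z$ if $h\circ s_z=-h$, and *even* if $h\circ s_z=h$.

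Take as sufficient statistic $\Phi:M\to R^N$ an orthonormal basis of the functions in $\mathcal V$ with mean zero. Then $\Gamma$ acts on $\Phi$ by orthogonal matrices. The range $\Sigma=\Phi(M)$ is an orbit, so it is a compact connected submanifold of a sphere. Let $m$ be its dimension. We identify $\mathcal V$ with the affine functions on $\Sigma$, and the members of $\mathcal E$ with distributions on $\Sigma$. For the Bingham family, for instance, $\Sigma$ is the projective space of axes.

**THEOREM 3.1.** *For an invariant family $\mathcal E$ the following are equivalent.*

(a) *There is an SB-robust estimator for $\mathcal E$.*

(b) *Every density in $\mathcal E$ is unimodal, in the sense that its upper level sets in $\Sigma$ are connected.*

(c) *The functions in $\mathcal V$ that are odd about a given point form a space of dimension exactly $m$.*

(d) *$K(\mathcal E)\le C_0\sqrt m$, where $C_0$ is an absolute constant.*

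Thus the best uniform breakdown slope is either 0 or at least $1/(8C_0\sqrt m)$. We do not know whether the factor $\sqrt m$ can always be removed. Section 5 removes it on spheres.

Condition (c) says that $\Sigma$ is *extrinsically symmetric*: it is invariant under reflection in each of its normal spaces. Ferus (1980) showed that the compact submanifolds of this kind are the products of standardly embedded symmetric $R$-spaces. This gives a complete list of the robustly estimable families, but in practice it is easier to count.

**EXAMPLE 3.1.** The matrix Fisher density on $SO(n)$, $n\ge3$, is proportional to $\exp\{\operatorname{tr}(A'X)\}$. The symmetry about the identity is transposition. The odd functions correspond to skew-symmetric $A$, so (c) holds. The matrix Fisher families on Stiefel manifolds of $k<n$ columns arise by setting columns of $A$ to zero, so they inherit (d). The matrix Bingham density is proportional to $\exp\{\operatorname{tr}(AX)\}$, where $X$ is a projection of rank $k$ and $A$ is symmetric. Here the odd functions correspond to the off-diagonal $k\times(n-k)$ block of $A$, and (c) holds again.

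**EXAMPLE 3.2.** On a torus with angle vector $a$, let $\mathcal V$ be spanned by 1 and by $\cos\lambda'a$ and $\sin\lambda'a$ for finitely many nonzero integer vectors $\lambda$, distinct up to sign. There is one odd function for each $\lambda$, and $m$ is the rank of the $\lambda$'s. So SB-robust estimation is possible if and only if the frequencies are linearly independent. A model for the phase differences $a_i-a_j$ along the edges of a graph qualifies if and only if the graph is a forest.

**4. Global stability.** He and Simpson (1992) showed that the breakdown point for reversing a direction must tend to 0 as the data become dispersed. A reversal then matters little in KL discrepancy, and on that scale one can do much better.

**THEOREM 4.1.** *Suppose that $K=K(\mathcal E)<\infty$. For each $\varepsilon<1/2$, the estimator $T_0$ for $\mathcal E$ has $\sup_{F\in\mathcal E}b(\varepsilon;F)$ bounded by a finite quantity depending only on $K$ and $\varepsilon$.*

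Under a mild condition, the families excluded by Theorem 3.1 go to the other extreme. Let $\Gamma_z$ be the identity component of the subgroup of $\Gamma$ that fixes $z$.

**THEOREM 4.2.** *Let $\mathcal E$ be an invariant family for which* (c) *fails. Suppose that every function in $\mathcal V$ that is invariant under $\Gamma_z$ is even about $z$. Then for every estimator, Fisher consistent or not, and every $\varepsilon>0$,*
$$\sup_{F\in\mathcal E}b(\varepsilon;F)=\infty.$$

The condition holds whenever $\Gamma_z$ is transitive on the directions at $z$, as it is for spheres and projective spaces of dimension at least two and for $SO(3)$.

The reason for the failure is that the model can place a small, sharp second mode in many positions without visibly changing its main mode. Contamination can supply several of these modes at once, and no member of the family can cover all the possibilities.

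**5. SB-robust estimators on hyperspheres.** Let $S_p$ be the unit sphere in $R^p$. The Fisher–Bingham densities on $S_p$ are proportional to
$$\exp(x'Ax+\nu'x),\qquad A=A',\ \nu\in R^p.\tag{5.1}$$
The von Mises family has $A=0$, and the Bingham family has $\nu=0$.

**THEOREM 5.1.** *For $p\ge3$, the von Mises and Bingham families are the only full rotation-invariant exponential families on $S_p$ that admit an SB-robust estimator. In every other such family, including* (5.1), *every estimator has $\sup_Fb(\varepsilon;F)=\infty$ for all $\varepsilon>0$. For $p=2$, an SB-robust estimator exists exactly for the families $\exp\{\kappa\cos k(\theta-\theta_0)\}$ with a fixed integer $k\ge1$.*

Curved subfamilies of (5.1) can escape this conclusion. Call (5.1) *balanced* if $\nu$ is orthogonal to some eigenvector belonging to the largest eigenvalue of $A$. The balanced distributions form a closed family. It contains the von Mises and Bingham distributions. It also contains those of Kent (1982), for which $A\nu=0$ and $\operatorname{tr}A=0$.

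**THEOREM 5.2.** *There is an absolute constant $C$ such that $\|h\|_2\le C\|h\|_1$ for every $p\ge2$, every balanced distribution on $S_p$ and every polynomial $h$ of degree at most two. Hence, in any closed family of balanced distributions, $T_0$ has breakdown slope at least $1/(8C)$.*

By (2.2) and (2.3), a Bingham or Kent distribution can be fitted with $d_{\rm KL}$ of order $\varepsilon+p/\sqrt n$, once this quantity is below an absolute constant. No condition on the concentration or on the eigenvalue gaps is needed.

In the von Mises family the direction and the concentration are orthogonal parameters. The direction component of $T_0$ is therefore SB-robust in the original sense of He and Simpson, uniformly in $p$. The bound in the proof of their Theorem 6.2 for concentrated data is of order $p^{-1/2}$.

**6. Proofs.** We use three known results.

(R1) [Nazarov (1994).] Let $q(t)=\sum_{j=0}^nc_je^{i\omega_jt}$ with real $\omega_j$. If $E$ is a subset of positive length of an interval $J$, then $\sup_J|q|\le(C|J|/|E|)^n\sup_E|q|$.

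(R2) [Eschenburg, Heintze and Quast (2025).] Every maximal flat torus of a compact extrinsically symmetric submanifold of Euclidean space is a product of round circles lying in mutually orthogonal planes.

(R3) [Kannan, Lovász and Simonovits (1995), Theorem 2.7.] Let $f_1,\dots,f_4$ be nonnegative continuous functions on $R^n$. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ for every measure of the form $e^{\gamma t}dt$ on a line segment. Then the same holds for every compactly supported log-concave density on $R^n$.

**PROOF OF LEMMA 2.1.** For $u>0$ let $dF^u=e^{ug}dF/E_Fe^{ug}$. Since $g\ge0$, this is a contamination of $F$ with fraction $1-1/E_Fe^{ug}=uE_Fg+o(u)$. On the other hand, $T(F^u)=F^u$ and $d_{\rm KL}(F,F^u)=u(\operatorname{var}_Fg)^{1/2}+o(u)$. Let $u\downarrow0$. □

**PROOF OF THEOREM 2.1.** Let $F'\in\mathcal F$ and $\ell=\log(dF'/dF)$. Since $\ell\in\mathcal V$, the quantity $\tau=\|F-F'\|$ is the total variation distance. Suppose that $\tau<1/(4K^2)$, and put $\sigma^2=E_F\ell^2$. For $0<u\le1$,
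$$2\tau=E_F|e^\ell-1|\ge E_F(1-e^{-u|\ell|})\ge u\sigma/K-u^2\sigma^2/2 .$$
If $\sigma\ge1/K$, the choice $u=1/(K\sigma)$ contradicts the assumption on $\tau$. So $\sigma<1/K$, and $u=1$ gives $\sigma\le4K\tau$. By symmetry, $E_{F'}\ell^2\le(4K\tau)^2$ as well. Taylor's formula and convexity give $e^x-1-x\le x^2(2+e^x)/6$. Therefore
$$d_{\rm KL}^2(F,F')=2E_F(e^\ell-1-\ell)\le\tfrac23E_F\ell^2+\tfrac13E_{F'}\ell^2\le(4K\tau)^2.$$

Any $F'$ with $\|P-F'\|\le\|P-F\|$ has $\tau\le2\|P-F\|$. The bound on $\sigma$ confines these $F'$ to a compact set of parameters, so a minimizer exists and satisfies (2.2). Finally, an $\varepsilon$-contamination $P$ of $F$ has $\|P-F\|\le\varepsilon$. □

**PROOF OF THEOREM 3.1.** Theorem 2.1 shows that (d) implies (a). We show that (a) and (b) both fail when (c) fails, and that (c) implies (b) and (d).

Fix $z\in M$ and put $x=\Phi(z)$. The orthogonal involution $S$ that represents $s_z$ preserves $\Sigma$, fixes $x$ and equals $-I$ on the tangent space $T_x\Sigma$. Thus $\Sigma$, with its induced metric, is a compact symmetric space whose symmetries belong to $\Gamma$. The image of the uniform distribution is the normalized volume of $\Sigma$. The odd functions are $y\mapsto\xi'y$ with $S\xi=-\xi$, so they form a space of dimension $m+\dim W$, where
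$$W=\{\xi:S\xi=-\xi,\ \xi\perp T_x\Sigma\}.$$
Hence (c) holds if and only if $W=\{0\}$, that is, if and only if $S$ is the reflection in the normal space.

*Step 1: If* (c) *fails, so do* (a) *and* (b). Let $\Pi$ be the orthogonal projection on $W$, and let $g(y)=|y-x|^2$. The function $g$ belongs to $\mathcal V$ because $\Sigma$ lies on a sphere. On $\Sigma$ the map $\Pi y$ is odd about $x$ and has zero derivative there, so $|\Pi y|=O(g^{3/2})$. It does not vanish identically, because $\Sigma$ spans $R^N$. Therefore $\Pi y/g(y)$ takes a nonzero value $\xi$ of maximal length. The function
$$\psi(y)=|\xi|^2g(y)-\xi'y$$
is nonnegative on $\Sigma$. Its zero set is $\{x\}\cup Z$, where
$$Z=\{y\in\Sigma,\ y\ne x:\ \Pi y=g(y)\xi\}\tag{6.1}$$
is nonempty and compact. The density proportional to $e^{-\psi}$ thus violates (b).

Put $B=\{g>\gamma\}$, with $\gamma>0$ so small that $g>2\gamma$ on $Z$ and $|\Pi y|\le|\xi|g/2$ off $B$. Consider the densities proportional to $\exp\{-\kappa(\psi+ug)\}$. For fixed $u>0$ the only minimizer of $\psi+ug$ is $x$, so the probability of $B$ tends to 0 as $\kappa\to\infty$. For fixed $u<0$ we have $\psi+ug\ge u\gamma$ off $B$ and $\psi+ug<2u\gamma$ on $Z$, so that probability tends to 1.

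Fix $w\in(0,1)$. By the intermediate value theorem there are $\kappa_j\to\infty$ and $u_j\to0$ such that the distributions
$$dF_j\propto\exp\{-\kappa_j(\psi+u_jg)\}\,d{\rm vol}\quad\text{satisfy}\quad F_j(B)=w.\tag{6.2}$$
Since $\psi+u_jg\to\psi$ uniformly, every weak limit of $F_j$ puts mass $1-w$ on $x$ and mass $w$ on $Z$. Under such a limit $0<(Eg)^2\le wEg^2$. Lemma 2.1 now gives $\limsup\beta^-(F_j)\le\{w/(1-w)\}^{1/2}$ for every Fisher consistent estimator. As $w$ is arbitrary, (a) fails.

*Step 2:* (c) *implies* (b). By (R2), a maximal flat torus of $\Sigma$ has the form
$$x(a)=x_*+\sum_{i=1}^r(e_i\cos a_i+e_i^*\sin a_i),\qquad a\in(R/2\pi\mathbb Z)^r,$$
where $r\le m$, the vectors $e_i,e_i^*$ are mutually orthogonal and $|e_i|=|e_i^*|$. The translations of this torus are products of two symmetries, so they are induced by elements of $\Gamma$. By the conjugacy of maximal flats [Helgason (1978), Chapter V], every geodesic is $t\mapsto Rx(td)$ for some $R\in\Gamma$ and $d\in R^r$. If it is minimizing on $[0,1]$, then $|d_i|\le\pi$ for all $i$.

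Write the density of $F\in\mathcal E$ as a multiple of $e^{-\psi}$, where now $\psi\in\mathcal V$ is arbitrary with minimum 0, attained at $x_0$ say. For each $R\in\Gamma$,
$$\psi(Rx(a))=\psi_0+\sum_i\kappa_i\{1-\cos(a_i-\mu_i)\},\qquad\psi_0\ge0,\ \kappa_i\ge0.\tag{6.3}$$
Along a minimizing geodesic starting at $x_0$ this becomes
$$\psi(t)=\sum_i\kappa_i(1-\cos td_i),\qquad0\le t\le1,\tag{6.4}$$
which is nondecreasing. Every set $\{\psi\le s\}$ is therefore star-shaped about $x_0$, and (b) follows.

*Step 3:* (c) *implies* (d). In the spirit of Fernique (1970), we use two independent observations $X,Y$ from $F$. We move them together along a flat torus that contains both.

Every pair of points of $\Sigma$ is $(Rx(0),Rx(d))$ for some $R\in\Gamma$ and $d\in[-\pi,\pi]^r$. Choose $d$ measurably, and let $Q$ be its law when the pair is uniform on $\Sigma\times\Sigma$. Take $R$ from Haar measure, $a$ uniform and $d$ from $Q$, independently. By the invariance of Haar measure,
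$$(X,Y)=(Rx(a),Rx(a+d))$$
is then uniform on $\Sigma\times\Sigma$. Reweighting the law of $(R,a,d)$ by $e^{-\psi(X)-\psi(Y)}$ makes $X$ and $Y$ independent with law $F$.

By (6.3),
$$\psi(X)+\psi(Y)=2\psi_0+\sum_i2\kappa_i\{1-\cos(d_i/2)\cos(a_i+d_i/2-\mu_i)\}.$$
Given $(R,d)$, the $a_i$ are therefore independent von Mises variables with concentrations $k_i=2\kappa_i\cos(d_i/2)$. Since $1-\cos(d_i/2)\ge d_i^2/\pi^2$, the same formula shows that, for every $a$,
$$\sum_i(1+k_i)d_i^2\le\pi^2L,\qquad\text{where }L=m+\psi(X)+\psi(Y).$$

For $h\in\mathcal V$, the function $a\mapsto h(Rx(a))$ is a constant plus one sinusoid in each angle. Apply Lemma 6.3 below conditionally on $(R,d)$, take expectations and use the Cauchy–Schwarz inequality. This gives
$$\|h\|_1^2=E|h(X)h(Y)|\ge cE\{h(X)^2/L\}\ge\frac{c\|h\|_2^4}{E\{h(X)^2L\}}.$$
Lemma 6.2, applied to $h$ and to the constant 1, bounds the denominator by $Cm\|h\|_2^2$. This proves (d). □

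**LEMMA 6.1.** *Let $v\ge0$ be continuous on a compact interval, with maximum 1. Suppose that the sets $J_k=\{v\ge e^{-k}\}$, $k=1,2,\dots$, are intervals with $|J_k|\le2k|J_1|$. Under the density proportional to $v$, every nonzero trigonometric polynomial $q$ of degree at most two satisfies*
$$\|q\|_3\le C\|q\|_1,\qquad P(|q|\le\eta\|q\|_2)\le C\eta^{1/4}\quad(\eta>0).$$
*The hypothesis holds for every von Mises density.*

PROOF. Put $H=\sup_{J_1}|q|$ and $J_0=\emptyset$. On $J_k\setminus J_{k-1}$ the normalized density is at most $e^{2-k}/|J_1|$. By (R1), $|q|\le(Ck)^4H$ on $J_k$, and the subset of $J_k$ where $|q|\le\eta H$ has length at most $C\eta^{1/4}|J_k|$. Summing over $k$ gives $\|q\|_3\le CH$ and $P(|q|\le\eta H)\le C\eta^{1/4}$. The second bound implies $\|q\|_1\ge cH$, and both assertions follow.

For $v(a)=\exp\{-2\kappa\sin^2(a/2)\}$ on $[-\pi,\pi]$, the inequalities $|a|/\pi\le|\sin(a/2)|\le|a|/2$ give $|J_k|\le(\pi/2)\sqrt k\,|J_1|$. □

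**LEMMA 6.2.** *Under* (c), *with $F$ and $\psi$ as in Step 2, $E_F(h^2\psi)\le Cm\,E_Fh^2$ for all $h\in\mathcal V$.*

PROOF. By Jensen's inequality under the density proportional to $h^2e^{-\psi}$, it suffices to show that
$$\int h^2e^{-\psi/2}\,d{\rm vol}\le C^m\int h^2e^{-\psi}\,d{\rm vol}.\tag{6.5}$$
We prove this along each ray in geodesic polar coordinates about $x_0$. Parametrize the ray by $t\in[0,1]$, with the cut point at $t=1$, and let $j(t)$ be the volume density. A compact symmetric space has nonnegative curvature, so $j(t)/t^{m-1}$ is nonincreasing by Bishop's comparison theorem. Along the ray $h$ satisfies (R1) with $n\le2m$. By (6.4),
$$2\Lambda t^2/\pi^2\le\psi(t)\le\Lambda t^2/2,\qquad\Lambda=\sum_i\kappa_id_i^2 .$$

Where $\Lambda t^2\le m$ we have $e^{-\psi/2}\le e^{m/4}e^{-\psi}$. We may thus suppose that $t_0=(m/\Lambda)^{1/2}<1$, and it remains to bound the contribution of $[t_0,1]$. Let $H=\sup_{[0,t_0]}|h|$. By (R1), $|h|\ge C^{-m}H$ on a subset of $[t_0/2,t_0]$ of length at least $t_0/4$. On that subset $j\ge2^{-m}j(t_0)$ and $\psi\le m/2$. Hence
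$$\int_0^1h^2e^{-\psi}j\,dt\ge C^{-m}t_0H^2j(t_0).$$
For $t=ut_0$ with $u\ge1$, we have $|h|\le(Cu)^{2m}H$ and $j\le u^mj(t_0)$. Therefore
$$\int_{t_0}^1h^2e^{-\psi/2}j\,dt\le C^mt_0H^2j(t_0)\int_1^\infty u^{5m}e^{-mu^2/\pi^2}du .$$
The last integral is at most $C^m$, which proves (6.5). □

**LEMMA 6.3.** *Let $a_1,\dots,a_r$ be independent von Mises variables with concentrations $k_i\ge0$. Let $q(a)=q_0+\sum_iq_i(a_i)$, where each $q_i$ is a linear combination of $\sin a_i$ and $\cos a_i$. Then for every $d\in R^r$,*
$$E|q(a)q(a+d)|\ge\frac{c\,Eq(a)^2}{1+\sum_i(1+k_i)d_i^2}.$$

PROOF. We first show that every $q$ of this form satisfies
$$P(|q|<c\|q\|_2)\le1/4.\tag{6.6}$$
Let $\sigma_i^2$ be the variance of $q_i$, and let $\sigma^2=\sum\sigma_i^2$. If $|Eq|\ge4\sigma$, use Chebyshev's inequality. Otherwise $\|q\|_2\le5\sigma$, and we put $\delta=\max\sigma_i/\sigma$. Condition on all the terms except one of largest variance. Lemma 6.1 then gives $P(|q|\le\eta\sigma)\le C(\eta/\delta)^{1/4}$. That lemma also gives $E|q_i-Eq_i|^3\le C\sigma_i^3$, so the Berry–Esseen theorem bounds the same probability by $C(\eta+\delta)$. For $\eta\le1$ the smaller of the two bounds is at most $C\eta^{1/5}$. This proves (6.6).

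Applying (6.6) to both $q$ and $\tilde q=q(\cdot+d)$, we get
$$E|q\tilde q|\ge c\|q\|_2\|\tilde q\|_2.\tag{6.7}$$

It remains to compare the two norms. Center each $a_i$ at its mode, so that $a_i\in[-\pi,\pi]$, and put $s_i=(1+k_i)^{-1/2}$. The density of $a_i$ is at least $c/s_i$ on $[-s_i,s_i]$, and $Ea_i^2\le Cs_i^2$. Write $\tilde q_i=\alpha_i\sin a_i+\beta_i\cos a_i$. Its two terms are uncorrelated, so its standard deviation satisfies
$$\tilde\sigma_i\ge c(|\alpha_i|s_i+|\beta_i|s_i^2).$$
It follows that $\|\tilde q_i'\|_2\le C\tilde\sigma_i/s_i$ and $\|\tilde q_i''\|_2\le C\tilde\sigma_i/s_i^2$. Now
$$\tilde q_i(a_i-d_i)-\tilde q_i(a_i)=-\tilde q_i'(a_i)\sin d_i+\tilde q_i''(a_i)(1-\cos d_i).$$
With $\rho_i=|d_i|/s_i$, and since $\sum\tilde\sigma_i^2\le\|\tilde q\|_2^2$, we obtain
$$\|q\|_2\le\|\tilde q\|_2+C\sum_i(\rho_i+\rho_i^2)\tilde\sigma_i\le C\Big(1+\sum_i\rho_i^2\Big)\|\tilde q\|_2 .$$
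Combine this with (6.7). □

**PROOF OF THEOREM 4.1.** Let $F\ne F'$ be members of $\mathcal E$ with $\|F-F'\|\le2\varepsilon$, and put $\ell=\log(dF'/dF)$. For $0\le t\le1$, let $\sigma(t)^2$ be the variance of $\ell$ under $dF_t\propto e^{t\ell}dF$. The function $\log E_Fe^{t\ell}$ vanishes at 0 and 1 and has second derivative $\sigma(t)^2$. Since $E_Fe^{\ell/2}\ge1-2\varepsilon$,
$$\int_0^1\min(t,1-t)\,\sigma(t)^2dt=-2\log E_Fe^{\ell/2}\le-2\log(1-2\varepsilon).\tag{6.8}$$

Put $D(t)=\min_sE_{F_t}|\ell-s|$, so that $D\le\sigma\le KD$. The derivative in $t$ of $E_{F_t}|\ell-s|$ is the covariance of $|\ell-s|$ and $\ell$, which is at most $\sigma(t)^2$ in absolute value. Hence $|D'|\le K^2D^2$ almost everywhere, and $1/D$ is Lipschitz with constant $K^2$.

Let $D_0$ be the maximum of $D$. Integrate over an interval of length $1/4$ that starts at a maximizer and points toward $1/2$. This shows that the left side of (6.8) is at least
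$$\int_0^{1/4}u\,(D_0^{-1}+K^2u)^{-2}du,$$
which tends to infinity with $D_0$. So $D_0$ is bounded in terms of $K$ and $\varepsilon$. The same is then true of $\sigma(0)$ and of $d_{\rm KL}^2(F,F')=2\int_0^1(1-t)\sigma(t)^2dt$. The proof ends like that of Theorem 2.1. □

**PROOF OF THEOREM 4.2.** Use the notation of Step 1 above, with $w<\varepsilon/N$. The group $\Gamma_z$ preserves $W$ and $g$. By hypothesis it does not fix $\xi$, since $\xi'y$ is odd. Being connected, it gives $\xi$ an infinite orbit.

For any $J>N$, choose $R_1,\dots,R_J\in\Gamma_z$ with distinct $R_i\xi$. By (6.1), the compact sets $R_iZ$ are disjoint, so they have disjoint neighborhoods $U_i$. Let $F_{ji}$ be the image under $R_i$ of the distribution (6.2). Its density is
$$f_{ji}(y)=c_j\exp\{-\kappa_j(|\xi|^2+u_j)g(y)+\kappa_j(R_i\xi)'y\},$$
where $c_j$ does not depend on $i$. For large $j$ we have $F_{ji}(U_i)\ge w/2$.

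Off $B$, the term $|(R_i\xi)'y|$ is at most $|\xi|^2g/2$ and is $O(g^{3/2})$. Rescale about $x$ by $\kappa_j^{1/2}$ and use dominated convergence. It follows that the restrictions of the $f_{ji}$ to the complement of $B$ differ from one another by $o(1)$ in $L_1$. Each $f_{ji}$ has mass $w$ on $B$. So for any set $I$ of $N+1$ indices,
$$\int\max_{i\in I}f_{ji}\le1+Nw+o(1).$$
For large $j$, the distribution with density proportional to this maximum is therefore an $\varepsilon$-contamination of each $F_{ji}$, $i\in I$.

Suppose that some estimator has $\sup_Fb(\varepsilon;F)\le b_0<\infty$. The sets
$$\{F'\in\mathcal E:d_{\rm KL}(F_{ji},F')\le b_0\},\qquad i=1,\dots,J,$$
are convex in the natural parameter. We have just shown that any $N+1$ of them contain a common value of the estimator. By Helly's theorem, all $J$ contain a common $F'$.

Some $i$ has $F'(U_i)\le1/J$. The KL divergence of $F_{ji}$ from $F'$ is at least that of the corresponding laws of the indicator of $U_i$. Hence
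$$b_0^2/2\ge(w/2)\log J-\log2 ,$$
which is false for large $J$. □

**PROOF OF THEOREM 5.1.** A rotation-invariant $\mathcal V$ is the sum of the constants and finitely many spaces $\mathcal H_k$, $k\ge1$, of spherical harmonics. It is thus invariant under $\Gamma$, and $m=p-1$.

Write $x=(x_1,y)$ with the pole $z$ on the first axis. Separation of variables expresses $\mathcal H_k$ as a direct sum over $0\le l\le k$. The $l$th summand consists of a fixed polynomial in $x_1$ times the homogeneous harmonic polynomials of degree $l$ in $y\in R^{p-1}$. It is odd about $z$ when $l$ is odd, and even otherwise. The summand $l=1$ has dimension $p-1$. Those with $l\ge2$ are nonzero if $p\ge3$ and zero if $p=2$.

Condition (c) therefore holds exactly when a single $k$ occurs and, if $p\ge3$, this $k$ is 1 or 2. For $p\ge3$ the functions invariant under $\Gamma_z$ depend only on $x_1$, so they are even. Apply Theorems 3.1 and 4.2. □

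**PROOF OF THEOREM 5.2.** Let $e$ be a unit eigenvector for the largest eigenvalue of $A$, with $e'\nu=0$. After subtracting a multiple of the identity, $A$ is negative semidefinite and $Ae=0$. Then (5.1) is a log-concave function $f(y)$ of the projection $y$ of $x$ on $e^\perp$.

The two hemispheres $x=y\pm(1-|y|^2)^{1/2}e$ have equal probability. On each of them, $y$ has density proportional to $f\omega$ on the unit ball, where $\omega(y)=(1-|y|^2)^{-1/2}$. It suffices to prove the inequality on each hemisphere, at the cost of a factor $\sqrt2$.

The weight $\omega$ is not log-concave, so the inequalities of Carbery and Wright (2001) for polynomials do not apply. We use their method of localization, and observe that $\omega$ becomes arc length on every line.

Regard $h$ on one hemisphere as a function of $y$. Put $\chi_j=\min\{1,j(1-|y|^2)_+\}$, so that $\chi_j\omega$ extends continuously by zero outside the ball. We shall apply (R3) with
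$$f_1=h^2\chi_j\omega,\qquad f_2=\chi_j\omega,\qquad f_3=f_4=C|h|\chi_j\omega .$$

Consider a line $y=y_0+te_0$ that meets the open ball, where $e_0$ is a unit vector orthogonal to $y_0$. Put $\rho=(1-|y_0|^2)^{1/2}$ and substitute $t=\rho\cos\phi$, $0\le\phi\le\pi$. Then $\omega\,|dt|=d\phi$. The point $x$ moves on a semicircle, so $h$ is a trigonometric polynomial in $\phi$ of degree at most two.

On any segment of this chord, the remaining weight $v=\chi_je^{\gamma t}$ is log-concave in $t$. Scale it to have maximum 1. The sets $I_k=\{t:v\ge e^{-k}\}$ are then intervals with $|I_k|\le k|I_1|$. Let $J_k$ be the corresponding intervals of $\phi$. Since the sine is nonnegative and concave on $[0,\pi]$,
$$|I_1|\le\rho|J_1|\max_{J_k}\sin\phi,\qquad|I_k|\ge\tfrac12\rho|J_k|\max_{J_k}\sin\phi .$$
Thus $|J_k|\le2k|J_1|$, and Lemma 6.1 verifies the hypothesis of (R3) with an absolute constant $C$.

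Apply the conclusion of (R3) to $f$ restricted to the unit ball, and let $j\to\infty$. This gives $\|h\|_2\le C\|h\|_1$ on each hemisphere. The last assertion of the theorem follows from Theorem 2.1. □
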